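# Trading Measurements for Time in Likelihood Based Hierarchical Clustering: An Algorithm and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary dendrogram on $n$ objects is to be recovered from pairwise similarities with independent Gaussian errors of known, possibly unequal, variances. Suppose that we have $\rho$ times as many measurements as the maximum likelihood tree needs on the instance at hand. We give an algorithm that recovers the dendrogram in time $n^{O(n^{24/\rho})}$, for every binary tree and every choice of variances. We also reduce the partite planted submatrix problem to this task. Under a hardness hypothesis for that problem, the best running time over all such instances is $\exp(n^{\Theta(1/\rho)})$ for $1\le\rho\le c\log n/\log\log n$, and polynomial time is possible exactly when $\rho=\Omega(\log n)$. Under the partite planted clique conjecture instead, polynomial time requires $\rho=\Omega(\log n/\log\log n)$. The lower bounds apply to all algorithms, with data drawn exactly from the model, and they use unequal variances.

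## I. Introduction

Hierarchical clustering arranges objects in a tree of nested groups. Castro, Coates and Nowak [1] treated it as an estimation problem. An unknown tree determines the true pairwise similarities, and we observe them with errors. In their main application, network topology identification, the errors are approximately Gaussian and their variances differ widely between pairs. They proposed the maximum likelihood tree (MLT), which they could compute only by exhaustive search, and two substitutes: a greedy agglomerative algorithm and a Markov chain search. The two performed similarly in most of their simulations, but the search did better when two receivers were very noisy. Performance guarantees were left for later work.

This leaves a basic question. When the data suffice for the MLT to be right, can the tree be found quickly? If not, how much more data does a fast method need? Fitting a dendrogram to arbitrary data is NP-hard [2], but that says nothing about data generated by the model.

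This paper answers the question for binary trees and Gaussian errors, assuming for the lower bounds that a planted submatrix is hard to find. Let $\rho$ be the factor by which the data exceed the needs of the MLT. Up to $\rho$ of order $\log n/\log\log n$, the required time is $\exp(n^{\Theta(1/\rho)})$. Thus a thousand times the necessary data still leaves a problem that takes time $\exp(n^{\Omega(1)})$. Polynomial time begins at $\rho$ of order $\log n$. The lower bounds cover every linkage rule and every annealing or restart scheme.

Earlier work on noisy hierarchies is largely positive. Efficient methods succeed when all errors are small compared with the shortest link [3], for balanced hierarchies [4], and for noisy triples and quartets [5], [6]. Minimax lower bounds for balanced hierarchies appear in [7]. A bottom-up algorithm reaches the information-theoretic threshold in hierarchical block models [8]. In the phylogenetic models of [9], the data requirement proved for maximum likelihood matches that of efficient methods. We know of no earlier computational gap for the recovery of a binary dendrogram.

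Gaps for other statistical problems have been derived from planted clique [10]–[12], and subexponential tradeoffs are known for sparse principal component analysis [13]. There the logarithm of the running time falls polynomially with the signal strength. Here it falls like $n^{\Theta(1/\rho)}$.

For non-binary trees hardness would be no surprise, since a planted submatrix is itself a non-binary dendrogram. A recoverable binary tree is much more constrained. Every one of its links must be statistically visible, and this is what our algorithm exploits. The main work is to construct trees that meet this constraint and still hide their structure, and to prove that the unrestricted MLT recovers them.

Section II defines the problem and Section III states the results. Section IV describes the algorithm and Section V the hard instances. Section VI has final remarks, and Section VII contains the proofs.

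## II. Problem Statement

Let $T$ be a rooted tree whose leaves are the $n$ objects and whose internal nodes have at least two children. Write $f(v)$ for the parent of $v$. A *cluster* is the set of leaves below a node. Give each internal node a level $\gamma_v$, with $\gamma_v>\gamma_{f(v)}$, and let $\gamma_{xy}$ be the level of the nearest common ancestor of $x$ and $y$. These arrays form a relatively open cone $\mathcal G(T)$. The cones of different trees are disjoint, and their union is the closed set

$$\mathcal U=\{a:\ a_{xy}\ge\min(a_{xz},a_{zy})\text{ for all distinct }x,y,z\}.$$

Arrays in $\mathcal U$ obey the *cycle rule*: along any cycle of three or more objects, the smallest entry occurs at least twice.

An *instance* $(\gamma,w)$ consists of $\gamma\in\mathcal G(T)$, with $T$ binary, and known positive weights $w$. For each unordered pair we observe, independently,

$$X_{xy}\sim\mathcal N(\gamma_{xy},1/w_{xy}).$$

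This is the Gaussian model of [1], with the two measurements of a pair replaced by their sufficient statistic. Repeating every measurement $s$ times multiplies $w$ by $s$.

Put $\langle a,b\rangle=\sum w_{xy}a_{xy}b_{xy}$, with norm $\|\cdot\|$. A *fit* is a point of $\mathcal U$ nearest to $X$, that is, a maximizer of the likelihood. The MLT is *correct* if every fit lies in $\mathcal G(T)$.

*Definition 1:* An instance has *surplus* $\rho\ge1$ if, for every $s\ge1/\rho$, the MLT is correct with probability at least $0.9$ on $(\gamma,sw)$. An algorithm *handles surplus* $\rho$ if, given $X$ and $w$, it returns $T$ with probability at least $0.8$ on every instance with $n$ objects and surplus $\rho$.

The comparison with the MLT is thus made instance by instance. Algorithms may be randomized and are told the numerical parameters, such as $n$ and $\rho$. As is customary for Gaussian reductions, we count real arithmetic operations and allow sampling from explicit one-dimensional densities. The hardness assumptions use the same convention. Logarithms are natural.

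## III. The Time–Data Tradeoff

*Theorem 1:* Let $\rho\ge1$ and $k=\lfloor0.9\,n^{24/\rho}\rfloor$. The algorithm of Section IV runs in time $O(n^{3k+3})$. On any instance with surplus $\rho$, the probability that the MLT is correct but the algorithm fails to return $T$ is at most $2/n$. In particular, it handles surplus $\rho$ when $n\ge20$.

The lower bounds start from the *partite planted submatrix problem* $\mathrm{PS}(M,r,\lambda)$. Indices $i_1,\dots,i_r$ are drawn independently and uniformly from $\{1,\dots,M\}$. For $p<q$ and $1\le i,j\le M$ we observe independent variables

$$Y_{(p,i),(q,j)}\sim\mathcal N\big(\lambda\,\mathbf 1\{i=i_p,\ j=i_q\},\,1\big).$$

To *solve* the problem is to find all the indices with probability at least $3/4$.

Throughout, $K=10^5$. We have not tried to optimize constants.

*Theorem 2:* Let $n$ be sufficiently large, $M=\lfloor n^{1/3}\rfloor$ and $1\le\rho\le\log n$. If an algorithm handles surplus $\rho$ in time $t$, then $\mathrm{PS}(M,r,\lambda)$ can be solved in time $t+O(n^3)$ in each of these cases:

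- **(A)** $K\log n\le r\le n^{1/(20K\rho)}$ and $\lambda^2=K\rho(\log n)/r$;
- **(B)** $r=\lceil\log n\rceil$ and $\lambda^2=K\rho$.

The algorithm need only work on instances whose variances are within a factor $n^{16}$ of each other. In case (A), instances with three distinct variances suffice.

Theorems 1 and 2 are unconditional. To turn the second into a lower bound we need an assumption.

*Hypothesis 1:* There is $\alpha\in(0,1)$ with the following property. Along any sequence of parameters with $M\to\infty$, $2\le r\le M^{1/4}$ and $\Lambda:=(\log M)/\lambda^2\to\infty$, no algorithm solves $\mathrm{PS}(M,r,\lambda)$ in time $M^{\Lambda^\alpha}$.

For small $\lambda$ this is a partite form of the conjecture in [13] that time $\exp(\tilde\Omega(\lambda^{-2}))$ is needed, with only a power of that exponent assumed. The hypothesis also covers larger signals, up to $\lambda^2=o(\log M)$. The usual low-degree calculation supports it over the whole range. This is evidence for the hypothesis and does not prove it.

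*Proposition 1:* Let $r\le M^{1/4}$ and $Q\le\Lambda(\log M)/8$. Take the likelihood ratio of $\mathrm{PS}(M,r,\lambda)$ against pure noise and project it, in $L^2$ of the noise, onto polynomials of degree at most $Q$. The projection has squared norm at most $\exp(M^{-1/4})=1+o(1)$.

Our main result follows from the two theorems.

*Theorem 3:* Assume Hypothesis 1. There is $c>0$ such that the following hold.

1. For $1\le\rho(n)\le c\log n/\log\log n$, every algorithm that handles surplus $\rho$ takes time at least $n^{n^{c/\rho}}$ for all large $n$. Hence the optimal running time in this range is $\exp(n^{\Theta(1/\rho)})$.
2. Surplus $\rho(n)$ can be handled in polynomial time if and only if $\rho=\Omega(\log n)$.

Most of the second statement also follows from a more familiar assumption. In the partite planted clique problem, the $N$ vertices of $G(N,1/2)$ are split into $r$ known equal parts, and a clique is planted on one random vertex from each. We use the conjecture of Brennan and Bresler [12] in this form: for $r=o(\sqrt N)$, no polynomial-time test detects the clique with error probabilities summing to at most $1/3$.

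*Corollary 1:* Under the partite planted clique conjecture, no polynomial-time algorithm handles a surplus $\rho\le\log n/(100K\log\log n)$.

## IV. A Hierarchical Clustering Algorithm

For disjoint sets $A$ and $B$, let $W(A,B)$ be the total weight of the pairs between them. Let $\bar X(A,B)$ be the weighted mean of $X$ over those pairs. If $A$ and $B$ are the two child clusters of $v$, write $W_v=W(A,B)$. The *margin* of a non-root internal node is

$$\Delta_v=\frac{\gamma_v-\gamma_{f(v)}}{\sqrt{1/W_v+1/W_{f(v)}}}.$$

Success of the MLT does not force every margin to be large, but it limits the number of small ones.

*Lemma 1:* In an instance with surplus $\rho$, at most $0.9\,e^{z^2/\rho}$ nodes have $\Delta_v\le z$.

Set $\theta=\sqrt{6\log n}$, and use as linkage the lower confidence bound

$$L(A,B)=\bar X(A,B)-\theta/\sqrt{W(A,B)}.$$

A *run* starts from singletons and merges two sets at a time until one set remains. A *default* step merges a pair maximizing $L$, with a fixed rule for ties. An *exceptional* step may merge any pair. The algorithm is as follows.

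1. Enumerate all runs with at most $k$ exceptional steps.
2. In each resulting tree, give each node the level $\bar X(A,B)$ of the merge that created it. Discard the tree unless the levels increase strictly away from the root.
3. Return the remaining tree whose array is nearest to $X$, or an arbitrary tree if none remains.

*Remark 1:* Step 1 is limited discrepancy search [14]. Trees have been built from confidence intervals before [15], [16]. What ties these ideas to the MLT is Lemma 1, which bounds the number of exceptions needed. For $\rho\ge230\log n$ we have $k=0$, and the algorithm is a single agglomerative pass.

## V. Characterization of the MLT on Grafted Trees

### A. The Construction

We divide the objects into blocks, measure the tree inside each block very accurately, and secretly mark one object per block. The marked objects belong to a common cluster. Almost all links of the resulting binary tree have large margins because of the accurate measurements. Yet those measurements carry no information about the marks.

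The objects are an outlier $o$, blocks $V_1,\dots,V_r$ of sizes as equal as possible, and a possibly empty block $V_0$ of *anchors*. Number the objects other than $o$ from $1$ to $n-1$, going through $V_1,\dots,V_r,V_0$ in that order. Put

$$\varepsilon=n^{-6},\qquad\tau=n^{-5}.$$

Choose any marked objects $u_p\in V_p$ for $1\le p\le r$. The *core* is $C=\{u_1,\dots,u_r\}\cup V_0$. It carries a binary tree, specified below, whose levels exceed $\tau$.

On each $V_p$ with $p\ge1$, the array $\gamma_{xy}=\varepsilon\min(x,y)$ defines a binary caterpillar tree. Start with the tree of $V_1$ and replace its leaf $u_1$ by the tree of $V_2$. In that tree replace $u_2$ by the tree of $V_3$, and continue. Replace $u_r$ by the core tree, which restores all the marked objects. Finally attach $o$ at a new root of level $0$. This gives a binary tree $T$ and an array $\gamma\in\mathcal G(T)$.

The entries of $\gamma$ inside a block do not depend on the marks. Entries on pairs not contained in $C$ lie in $[0,\tau]$.

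Pairs inside a block, including $V_0$, and pairs containing $o$ are called *accurate* and have weight $n^{15}$. All other pairs are *noisy*. We use two families of cores and noisy weights.

**Family A.** Let $K\log n\le r\le n^{1/20}$, and put

$$\mu=\sqrt{K(\log n)/r}\le1,\qquad g=\sqrt{K\log r}.$$

The anchors $c_1,\dots,c_r$ form a caterpillar with $\gamma_{xy}=\mu+\varepsilon\min(x,y)$. The core tree is obtained by replacing each leaf $c_p$ by a pair $\{c_p,u_p\}$ at level $g$. Pairs between two of the blocks $V_1,\dots,V_r$ have weight $1$. For $x\in V_p$, the pair $\{x,c_q\}$ has weight $1$ if $q=p$ and weight $1/n$ otherwise.

**Family B.** Let $r=\lceil\log n\rceil$ and $V_0=\emptyset$. The core is the caterpillar with $\gamma_{u_pu_q}=4^{-q}$ for $p<q$. Pairs between $V_p$ and $V_q$, with $p<q$, have weight $K16^q$.

In both families, $C$ is the smallest cluster of $T$ that meets all of $V_1,\dots,V_r$. Recovering $T$ therefore reveals the marks. For large $n$ the noisy weights are at most $n^3$, so

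$$\|a\|\le n^{-2}\quad\text{if $a$ vanishes on accurate pairs and all }|a_{xy}|\le2\tau.\tag{1}$$

### B. The Structure of a Fit

*Theorem 4:* For sufficiently large $n$, every instance in either family has surplus $1$.

The difficulty is that the MLT knows nothing about the construction. It may join any two objects from different blocks at any level, and so fit the largest noise entries exactly. The cycle rule limits how often it can do this.

Given a fit $\gamma'$, call $x$ and $y$ *linked* if $\gamma'_{xy}>\tau$. This partitions the objects into classes. Choose as *main class* one containing the largest number of marked objects. A nonempty block is *detached* if its core objects lie outside the main class. Let $m$ be the number of detached blocks. A *stray* is an object outside $C$ that is linked to some other object.

*Lemma 2:* Let $n$ be large and $\|X-\gamma\|\le n$. Every fit $\gamma'$ has the following properties.

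1. On accurate pairs $|\gamma'_{xy}-\gamma_{xy}|\le\varepsilon/4$, and on all pairs $\gamma'_{xy}\ge-\varepsilon/4$. On each block $\gamma'$ has the true tree.
2. There are at most $2m$ strays.
3. The entry $\gamma'_{ox}$ is constant on each detached block and on the union of the other blocks.
4. If $m=0$ and $\gamma'$ has the true tree on $C$, then $\gamma'\in\mathcal G(T)$.

*Remark 2:* Part 2 is the key. For every two strays it uses, a fit must detach a block. That loses a large multiple of $\log n$ in log-likelihood, which is more than the strays can gain.

## VI. Final Remarks

For binary trees in Gaussian noise, the cost of matching maximum likelihood is governed by the number of links whose margins are below order $\sqrt{\log n}$. A surplus $\rho$ leaves at most $n^{O(1/\rho)}$ such links, and guessing them suffices. Conversely, in the range of Theorem 3(1), $n^{\Omega(1/\rho)}$ such links can conceal a planted submatrix of that size.

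Several questions remain. The constants $24$ and $c$ in the two exponents are far apart. For $\rho$ between $\log n/\log\log n$ and $\log n$, our conditional lower bound is superpolynomial but does not match Theorem 1. The hard instances also depend on unequal variances. We do not know whether a constant surplus permits polynomial time when all variances are equal.

## VII. Proofs of the Results

Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

### A. Proof of Lemma 1

Consider the instance $(\gamma,w/\rho)$. If the MLT is correct, the fit lies in the relatively open cone $\mathcal G(T)$. It is then the projection of $X$ onto the span of that cone. So the weighted means $\hat\gamma_v$ at the nodes satisfy $\hat\gamma_v>\hat\gamma_{f(v)}$ for every non-root internal $v$.

These means are independent, and the inequality at $v$ fails with probability $p_v=\bar\Phi(\Delta_v/\sqrt\rho)$. The links between internal nodes form a tree of maximum degree at most three, so they split into three matchings. Within a matching the failures are independent, which gives

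$$0.9\le\prod(1-p_v)\le\exp\Big(-\sum p_v\Big).$$

Summing over the matchings yields $\sum_vp_v\le3\log(10/9)$.

Since $(y+u)^2/2\le y^2+u^2$, we have $\bar\Phi(y)=\int_0^\infty\varphi(y+u)\,du\ge e^{-y^2}/(2\sqrt2)$. Each node with $\Delta_v\le z$ therefore has $p_v\ge e^{-z^2/\rho}/(2\sqrt2)$. The claim follows from $6\sqrt2\log(10/9)<0.9$. ∎

### B. Proof of Theorem 1

A run is specified by the times and pairs of its exceptional steps. So there are at most $n^{3k}$ runs, and each takes $O(n^3)$ operations.

For disjoint clusters $A,B$ of $T$, the array $\gamma$ has a constant value $\gamma(A,B)$ between them. There are fewer than $2n^2$ such pairs, and $2\bar\Phi(\theta)\le e^{-\theta^2/2}=n^{-3}$. Hence, with probability at least $1-2/n$, all of them satisfy

$$\gamma(A,B)-2\theta/\sqrt{W(A,B)}\le L(A,B)\le\gamma(A,B).\tag{2}$$

Assume (2). Call $v$ *weak* if $\Delta_v\le2\theta$. By Lemma 1 there are at most $k$ weak nodes.

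We construct a run in which every set is a cluster of $T$. Call a node *ready* if both of its child clusters are current sets. If some ready node is weak, merge its children by an exceptional step. Otherwise take the default step.

Suppose that this default step merged two sets $A,B$ that are not siblings. Let $u$ be their nearest common ancestor. Some child of $u$ strictly contains $A$ or $B$, so there is a ready node $v$ strictly below $u$. It is not weak, so its children $A',B'$ satisfy

$$L(A',B')\ge\gamma_v-2\theta/\sqrt{W_v}>\gamma_{f(v)}\ge\gamma_u\ge L(A,B).$$

This contradicts the choice of the default pair. The run therefore produces $T$ with at most $k$ exceptions.

If the MLT is correct, the weighted means on $T$ give the unique fit. Then $T$ survives Step 2 and is selected in Step 3. ∎

### C. Proof of Lemma 2

*Part 1.* Since $\|X-\gamma'\|\le\|X-\gamma\|$, we have $\|\gamma'-\gamma\|\le2n$. The error on an accurate pair is thus at most $2n^{-6.5}\le\varepsilon/4$. For $x,y\ne o$ it follows that $\gamma'_{xy}\ge\min(\gamma'_{ox},\gamma'_{oy})\ge-\varepsilon/4$.

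Distinct true levels in a block differ by at least $\varepsilon$. So in every triple from a block, the unique largest entry stays largest, and the tree is unchanged. We also see that $V_0$ lies in one class, that $o$ is alone in its class, and that no class contains two objects of the same $V_p$ with $p\ge1$.

*Part 2.* Form a bipartite graph on the blocks and the classes. Each object of $V_1\cup\dots\cup V_r$ contributes an edge from its block to its class. If $V_0\ne\emptyset$, add one edge from $V_0$ to its class. There are no parallel edges.

A cycle in this graph would avoid $V_0$. It would give a cycle of objects whose steps alternate between linked pairs and pairs inside distinct blocks. By Part 1, the entries of $\gamma'$ on the latter pairs are distinct and at most $\tau$. The smallest entry would occur only once, contrary to the cycle rule. So the graph is a forest.

Delete all classes except the main class and the $j$ other classes that contain a stray. Each of those $j$ classes has degree at least two. The main class and the non-detached blocks form a star, whose edges come from core objects. Contract this star.

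The result is a forest on $1+m+j$ vertices, so its number $e$ of edges satisfies $2j\le e\le m+j$. Hence $j\le m$ and $e\le2m$. Every stray is one of these edges.

*Part 3.* If $\gamma'_{xy}>\varepsilon/4$, the cycle rule on $o,x,y$ gives $\gamma'_{ox}=\gamma'_{oy}$. This applies inside each block and to linked pairs.

*Part 4.* The levels of $\gamma'$ at $o$, on $V_1,\dots,V_r$, and on $C$ lie in successively higher ranges. Assigning them to the corresponding nodes of $T$ gives an element of $\mathcal G(T)$.

It remains to see that these levels have only one extension in $\mathcal U$. Let $x\in V_p$ be unmarked, with $p\ge1$. If $y\in C\setminus V_p$, use the path $x,u_p,y$. If $y$ is unmarked in another block $V_q$ with $q\ge1$, use $x,u_p,u_q,y$. Each path has a unique smallest entry, and by the cycle rule $\gamma'_{xy}$ equals it. ∎

### D. Proof of Theorem 4

Let the data have weights $sw$ with $s\ge1$, and put $\xi=X-\gamma$. Scaling the norm does not change the fits, so we keep the norm defined by $w$. In an orthonormal basis, $\xi$ has independent centered Gaussian coordinates of variance at most one. Write $P_E$ for orthogonal projection onto a subspace $E$.

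We first compare a fit with the array obtained by restoring the truth on a set of pairs.

*Lemma 3:* Let $n\ge9$ and $\|\xi\|\le n$. Let $\gamma'$ be a fit, $F$ a set of pairs, and $a=(\gamma'-\gamma)\mathbf 1_F$. Suppose that $\gamma'-a$ is within distance $n^{-2}$ of $\mathcal U$, and that $a$ is within distance $n^{-2}$ of a subspace $E$. Then $\|a\|^2\le4\|P_E\xi\|^2+2$.

*Proof:* The array $\gamma^\circ=\gamma'-a$ equals $\gamma$ on $F$ and $\gamma'$ elsewhere. Hence $\|X-\gamma^\circ\|\le\|\xi\|+\|\gamma'-\gamma\|\le3n$. Since $\gamma'$ is a fit, $\|X-\gamma'\|\le\|X-\gamma^\circ\|+n^{-2}$. Therefore

$$\|a\|^2-2\langle\xi,a\rangle=\|X-\gamma'\|^2-\|X-\gamma^\circ\|^2\le7/n.$$

Also $\langle\xi,a\rangle\le\|P_E\xi\|\,\|a\|+1/n$. Together these give $\|a\|^2\le\frac12\|a\|^2+2\|P_E\xi\|^2+9/n$. ∎

Next comes a union bound of the kind used in model selection [17]. We will sort incorrect fits into types. Each type has a score $h\ge1$, and $\sum e^{-h}\le1$ over the types. Each type also has a nonrandom list of at most $e^{25h}$ subspaces, each of dimension at most $25h$.

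Since $\mathbb E\exp(\|P_E\xi\|^2/4)\le2^{(\dim E)/2}$, the probability that some listed subspace has $\|P_E\xi\|^2>160h$ is at most

$$\sum e^{25h}\,2^{12.5h}\,e^{-40h}\le\sum e^{-6h}\le e^{-5}.$$

Similarly, $\Pr(\|\xi\|>n)\le(2/e)^{n^2/4}$. With probability at least $0.9$ neither event occurs, and we assume this from now on. Whenever Lemma 3 applies with a subspace from the list of a type with score $h$, it gives

$$\|a\|^2\le642h.\tag{3}$$

We will show that every incorrect fit violates (3).

Fix a fit $\gamma'$. Let $\kappa$ be an array on $C$ with the true core tree and entries above $\tau$. Define $\gamma'[\kappa]\in\mathcal G(T)$ by using level $0$ at the root, the levels of $\gamma'$ on $V_1,\dots,V_r$, and $\kappa$ on $C$.

In both families, $F$ will consist of all pairs containing $o$ and some noisy pairs. It will include every linked pair that contains a stray. In that situation the first hypothesis of Lemma 3 holds provided that

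$$\gamma'-a\text{ equals }\kappa\text{ inside }V_0\text{ and is within }2\tau\text{ of }\kappa\text{ on the other pairs in }C.\tag{4}$$

Indeed, $\gamma'-a$ and $\gamma'[\kappa]$ then agree on accurate pairs. On noisy pairs not contained in $C$, both lie in $[-\varepsilon/4,\tau]$. So (1) applies to their difference.

We also use a counting fact. A new leaf can be added to a tree with $\ell\ge1$ leaves in fewer than $3\ell$ ways: on the link above a node (or above the root), or as a new child of an internal node. Each addition creates at most one internal node.

**Family A.** Call $p$ *good* if

$$\gamma'_{u_pc_p}>g/2\ge\gamma'_{u_py}\quad\text{for all }y\notin\{u_p,c_p\}.$$

For good $p$, the cycle rule gives $\gamma'_{u_py}=\gamma'_{c_py}$ for all such $y$. Let $b$ be the number of bad indices. If $b=0$, then $m=0$ and the core tree is correct, so $\gamma'\in\mathcal G(T)$ by Lemma 2.

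Suppose that $b\ge1$. The type is $(b,m)$, with score $h=b\log r+m\log n$. Note that $\sum_{b\ge1,m\ge0}r^{-b}n^{-m}\le1$. Let $D$ consist of the bad marked objects and the strays, so that $|D|\le b+2m$. Let $F$ consist of the pairs containing $o$ and the noisy pairs meeting $D$.

Let $\kappa$ agree with $\gamma'$ on $V_0$. Give the pair $\{u_p,c_p\}$ level $\gamma'_{u_pc_p}$ if $p$ is good and level $g$ otherwise. On core pairs outside $F$ we have $\kappa=\gamma'$. On core pairs in $F$ we have $|\kappa-\gamma|\le\varepsilon/4$. Thus (4) holds.

*The size of $a$.* Let $p$ be bad. One possibility is $\gamma'_{u_pc_p}\le g/2$, an error of at least $g/2$. Otherwise some further object $y$ has $\gamma'_{u_py}>g/2$, and then $\gamma'_{c_py}>g/2$ as well. By Lemma 2(1), $y\notin V_0\cup V_p\cup\{o\}$. So $\{u_p,y\}$ has weight $1$ and true value at most $\mu+\tau\le g/4$.

In either case, a pair of weight $1$ containing $u_p$ has error at least $g/4$. No pair is counted more than twice, so

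$$\|a\|^2\ge bg^2/32=Kb(\log r)/32.$$

Now let $m'$ marked objects lie outside the main class. Every marked object is unlinked to at least $m'$ other marked objects. This gives at least $rm'/2$ unlinked marked pairs. Each has error at least $\mu/2$, and each lies in $F$, because good marked objects are linked to one another.

If $m'\ge1$, then $m\le2m'$ and $\|a\|^2\ge rm\mu^2/16=Km(\log n)/16$. If $m'=0$ and $m=1$, all $r$ pairs $\{u_p,c_p\}$ are unlinked, and $\|a\|^2\ge rg^2/4\ge K\log n$. Combining the bounds,

$$\|a\|^2\ge Kh/64>642h.$$

*The list.* Let $\psi$ send $(-\infty,\tau]$ to $0$ and $[\mu-\tau,\mu+\tau]$ to $\mu$, and fix all other numbers. It is nondecreasing, so the array $\beta=\psi(\gamma')$ belongs to $\mathcal U$. Its entries are within $\tau$ of those of $\gamma'$.

The restriction of $\beta$ to $D\cup V_0$ determines $\beta$ linearly on the noisy pairs of $F$. This is because a good $u_p$ copies the entries of $c_p$, and a non-stray outside $C$ has only zero entries.

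The array $\beta$ is constant on $V_0$. Its tree on $D\cup V_0$ therefore arises from a star by $|D|$ additions. It has at most $5r$ leaves and at most $|D|+1$ internal nodes.

Given $D$, this tree and the detached blocks, let $E$ be spanned by:

- the arrays on the noisy part of $F$ obtained by assigning arbitrary levels to this tree;
- the at most $m+1$ indicator arrays on pairs containing $o$ supplied by Lemma 2(3);
- the array $\gamma\mathbf 1_F$.

By (1), $a$ is within $n^{-2}$ of $E$. Also $\dim E\le b+3m+3\le25h$. Choosing the bad indices, the detached blocks, the strays and the tree gives at most

$$r^b\,n^m\,n^{2m}\,(15r)^{b+2m}\le r^{3b}n^{5m}\le e^{25h}$$

subspaces. So (3) applies, a contradiction.

**Family B.** The intervals $I_q=(4^{-q}/2,\ 2\cdot4^{-q})$ are disjoint, move downward as $q$ grows, and lie above $\tau$. For $p<q$, call $\{p,q\}$ *wrong* if $\gamma'_{u_pu_q}\notin I_q$. Let $d$ be the number of wrong pairs, and $\deg p$ the number that contain $p$.

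On any set of marked objects with no wrong pair, $\gamma'$ has the true caterpillar tree. In particular, $d=0$ implies $m=0$ and $\gamma'\in\mathcal G(T)$.

Suppose that $d\ge1$. The type is $d$, with score $h=d$.

Let $\{p,q\}$ be wrong, with $p<q$, and take $i<q$ with $i\ne p$. If neither $\{i,p\}$ nor $\{i,q\}$ were wrong, the cycle rule would give $\gamma'_{u_pu_q}=\gamma'_{u_iu_q}\in I_q$. So one of them is wrong for each such $i$, and

$$q\le d+1,\qquad\deg p+\deg q\ge q.\tag{5}$$

Unlinked marked pairs are wrong. Counting them as before gives

$$d\ge rm/2,\qquad\text{and}\qquad d\ge r-1\ \text{ if }m\ge1.\tag{6}$$

Put $\ell=\min(r,d+2)$, and let $D$ consist of $u_1,\dots,u_\ell$ and the strays. Let $F$ consist of the pairs containing $o$ and the noisy pairs inside $D$. If there is a stray, then $m\ge1$ and $\ell=r$. So $F$ includes every linked pair that contains a stray. By (5) it also includes all wrong pairs, each of which contributes at least $K/4$ to $\|a\|^2$. Hence

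$$\|a\|^2\ge Kd/4>642h.$$

To check (4), take $q>\ell$. By (5), no pair with larger index $q$ or $q-1$ is wrong. All entries among $u_1,\dots,u_{q-1}$ therefore lie above $I_q$. By the cycle rule, $\gamma'_{u_pu_q}$ has a single value in $I_q$ for all $p<q$. The restriction of $\gamma'-a$ to $C$ thus has the true core tree, and we take it as $\kappa$.

*The list.* Let $H$ be the set of $p\le\ell$ with $p\le2\sqrt d$ or $\deg p\ge\sqrt d$. Then $|H|\le4\sqrt d$, and by (5) every wrong pair meets $H$. So the tree of $\gamma'$ on $D$ arises from the true caterpillar on $\{u_p:p\le\ell,\ p\notin H\}$ by adding first the objects indexed by $H$ and then the strays.

Define $E$ from this tree and the detached blocks, as in Family A. No rounding is needed, and $a\in E$. By (6) we have $m\le d$ and $m\log n\le2d$. Hence $\dim E\le|D|+m+2\le8d$.

We choose in turn $m$, the set $H$, its positions, the detached blocks, the strays and their positions. The number of subspaces is at most

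$$(d+1)\,2^{3d}\,(9d)^{4\sqrt d}\max_{m\le2d/r}n^{3m}(3n)^{2m}\le e^{d+3d+9d+12d}=e^{25d}.$$

Again (3) applies and gives a contradiction.

In both families, every fit therefore lies in $\mathcal G(T)$ with probability at least $0.9$. ∎

### E. Proof of Theorem 2

Use Family A in case (A) and Family B in case (B). By Theorem 4, $(\gamma,\rho w)$ has surplus $\rho$ for every choice of marks. The weights have the properties stated in the theorem.

We turn a sample $Y$ of $\mathrm{PS}(M,r,\lambda)$ into data for such an instance, with marks that encode the planted indices. Conditionally on the marks, the law of the data will be within $o(1)$ of the correct law in total variation, uniformly. The algorithm then returns $T$ with probability at least $0.8-o(1)\ge3/4$, and we read the marks from $T$.

First simplify the mean. Let $\gamma^\flat$ agree with $\gamma$ on accurate pairs and on the pairs $\{u_p,c_p\}$. On $\{u_p,u_q\}$, with $p<q$, let it equal $\mu$ in Family A and $4^{-q}$ in Family B. Let it vanish elsewhere.

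The arrays $\gamma$ and $\gamma^\flat$ differ by at most $\tau$, except on the pairs $\{u_p,c_q\}$ with $p\ne q$. Those pairs have weight $1/n$ and difference at most $2$. So

$$\rho\|\gamma-\gamma^\flat\|^2\le\rho\,(n^{-4}+4r^2/n)=o(1),$$

and it suffices to produce data with mean $\gamma^\flat$. On accurate pairs and pairs of weight $1/n$, this mean does not depend on the marks. We sample those entries directly.

*Case (B).* Identify $(p,i)$ with the $i$th object of $V_p$, and let $u_p$ be $(p,i_p)$. Extend $Y$ to all pairs between blocks by independent standard normal variables. For $x\in V_p$ and $y\in V_q$, with $p<q$, put

$$X_{xy}=4^{-q}Y_{xy}/\lambda.$$

This has mean $\gamma^\flat_{xy}$ and variance $1/(\rho K16^q)$, as required.

*Case (A).* Here we must also put signal on $\{u_p,c_p\}$ without knowing $u_p$. We put it on many candidates, sparsely enough that the extra copies are statistically invisible.

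Let $N=\lfloor\sqrt n\rfloor$. Each $V_p$ with $p\ge1$ has at least $n^{5/6}\ge MN$ objects. Fix $M$ disjoint groups of size $N$ in it, and independently choose a uniform *representative* of each group. Identify $(p,i)$ with the representative of the $i$th group, and let $u_p$ be $(p,i_p)$.

Extend $Y$ as in case (B), and put $X_{xy}=Y_{xy}/\sqrt\rho$ between the blocks $V_1,\dots,V_r$. For $x\in V_p$, draw $X_{xc_p}$ with variance $1/\rho$. Give it mean $g$ if $x$ is a representative and mean $0$ otherwise.

Condition on the marks. Since $\lambda/\sqrt\rho=\mu$, the entries between the blocks $V_1,\dots,V_r$ have the required law, whatever the other representatives are. They are therefore independent of those representatives.

The only discrepancy is in the anchor entries of the unmarked groups. In each such group, after scaling, one uniformly chosen coordinate out of $N$ is shifted by $g\sqrt\rho$. The likelihood ratio of this mixture against the unshifted law has second moment $1+(e^{\rho g^2}-1)/N$.

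The groups are independent, and $e^{\rho g^2}=r^{K\rho}\le n^{1/20}$. The total $\chi^2$ divergence is thus at most

$$\exp\big(rMe^{\rho g^2}/N\big)-1\le\exp\big(2n^{-1/15}\big)-1=o(1).$$

So the total variation distance is also $o(1)$. Constructing $X$ and reading the marks take $O(n^3)$ operations. ∎

### F. Proof of Theorem 3

Let $c=\alpha/(100K)$, and let $t$ be the running time of an algorithm that handles surplus $\rho$.

*Part 1.* Take $r=\lfloor n^{1/(20K\rho)}\rfloor$. Then $(\log n)^5-1\le r\le M^{1/4}$, so case (A) applies for large $n$. Moreover

$$\Lambda=\frac{r\log M}{K\rho\log n}\ge\frac{r}{4K\rho}\ge\frac r{\log n}\ge n^{1/(40K\rho)}\to\infty.$$

Hypothesis 1 applies to every subsequence. With Theorem 2 it gives $t+O(n^3)>M^{\Lambda^\alpha}\ge n^{\Lambda^\alpha/4}$ for all large $n$. Hence

$$t\ge n^{\Lambda^{\alpha/2}}\ge n^{n^{c/\rho}}.$$

In this range $\log n\le n^{c/\rho}$, so the running time in Theorem 1 is $\exp(n^{O(1/\rho)})$.

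*Part 2.* If $\rho=\Omega(\log n)$, the number $k$ in Theorem 1 is bounded and the time is polynomial. Otherwise $\rho=o(\log n)$ along a subsequence. There case (B) has $\Lambda=(\log M)/(K\rho)\to\infty$, and Hypothesis 1 excludes polynomial time. ∎

### G. Proof of Corollary 1

Take $r=\lceil(\log n)^4\rceil$. Case (A) applies for large $n$, with $\lambda\le1/\log n$. We convert a partite planted clique instance with $r$ parts of size $M$ into a sample of $\mathrm{PS}(M,r,\lambda)$, following the method of [11].

Let $f_1$ be the density of $\mathcal N(\lambda,1)$ conditioned on $y\le1/(4\lambda)$. The discarded mass is $\delta\le\exp(-(\log n)^2/50)$. Thus $f_1\le e^{1/4}\varphi/(1-\delta)\le2\varphi$, and $f_0=2\varphi-f_1$ is a density.

For each pair of vertices in different parts, draw from $f_1$ if the pair is an edge and from $f_0$ otherwise. Pairs outside the clique receive independent standard normal values. The result is within $r^2\delta=o(1)$ of $\mathrm{PS}(M,r,\lambda)$ in total variation.

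If a polynomial-time algorithm handled surplus $\rho$, Theorem 2 would find the clique with probability at least $3/4-o(1)$. Accept when the output is a clique of size $r$. The graph $G(rM,1/2)$ has such a clique with probability $o(1)$. The two error probabilities sum to at most $1/4+o(1)$, contrary to the conjecture. ∎

### H. Proof of Proposition 1

Consider a random mean vector observed in standard Gaussian noise. The squared norm of the degree-$Q$ projection of its likelihood ratio is $\mathbb E\sum_{j\le Q}R^j/j!$, where $R$ is the Euclidean inner product of two independent copies of the mean [18]. Here $R=\lambda^2\binom J2$ with $J\sim\mathrm{Bin}(r,1/M)$.

Since $j!\le Q^j$ for $1\le j\le Q$,

$$\sum_{j\le Q}\frac{R^j}{j!}\le\sum_{j\ge0}\frac{(RQ)^j}{(j!)^2}\le e^{2\sqrt{RQ}}\le e^{\lambda J\sqrt{2Q}}\le M^{J/2}.$$

Finally, $\mathbb E\,M^{J/2}\le(1+M^{-1/2})^r\le\exp(M^{-1/4})$. ∎
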